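\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\seeapp}[1]{\begin{IEEEproof}See Appendix~\ref{#1}.\end{IEEEproof}}

\begin{document}
\title{The Price of a Universal Transmission Sequence for Video with Hierarchical Prediction Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A video of $N$ frames with a constant frame rate is stored in a fixed order and is adapted to a constant-capacity link only by dropping frames. Mehdian and Liang showed that this costs nothing when the prediction structure is sequential (a forest) and isomorphically ordered. The worst-case loss without these conditions is determined here up to constant factors. For sequential structures, an order chosen from the structure alone loses a factor $\Theta(\log^2N/\log\log N)$ in quality, and an order chosen with knowledge of everything but the capacity loses $\Theta(\log N)$. Two orders, namely any pre-order walk and its mirror image, reduce the loss to $\Theta(\log N/\log\log N)$. Even $N^{1/9}$ orders tailored to the video cannot improve this rate. With unrestricted bidirectional prediction, any fixed number of orders loses a factor $\Theta(N)$.
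\end{abstract}

\section{Introduction}

A server that streams pre-recorded video over a slow link must decide which frames to send and in what order. The Hierarchical Prediction Structure (HPS) couples the two decisions, since the urgency of a reference frame depends on which of its descendants are to be displayed.

Mehdian and Liang \cite{ML} showed that the decisions can sometimes be separated. They call an HPS \emph{Sequential and Isomorphically Ordered} (SIO) if its dependencies form a forest in which sibling subtrees do not interleave in display order. Every SIO structure has a \emph{universal sequence}: whatever the frame sizes, the qualities and the link capacity, some subsequence of it is an optimal schedule. The video can therefore be stored once, and the sender only has to drop frames.

This paper asks how much is lost by treating other structures in the same way. We fix one or several orders before the capacity is known, drop frames optimally afterwards, and compare the result with the optimal schedule. The frame rate and the capacity are constant during playback. We are not aware of earlier bounds on this ratio outside the classes of \cite{ML}. Table~\ref{T1} gives its worst-case order of growth.

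\begin{table}[t]
\caption{Worst-Case Loss Factor for Videos of $N$ Frames}\label{T1}
\centering
\begin{tabular}{|l|p{3.3cm}|c|}
\hline
HPS & Stored sequences & Loss\\ \hline
SIO \cite{ML} & one, from the HPS & $1$\\ \hline
sequential & one, from the HPS & $\Theta\big(\frac{\log^2N}{\log\log N}\big)$\\ \hline
sequential & one, from the whole video & $\Theta(\log N)$\\ \hline
sequential & $2$ to $N^{1/9}$, from either & $\Theta\big(\frac{\log N}{\log\log N}\big)$\\ \hline
arbitrary & a fixed number, from either & $\Theta(N)$\\ \hline
\end{tabular}
\end{table}

There are three contributions. \emph{First}, we settle the case of one stored sequence for sequential structures. If only the HPS is known, the pre-order walk that visits the largest subtree last attains the best possible rate. If the whole video is known, a random walk attains the best possible rate, at all capacities simultaneously and with high probability. \emph{Second}, we show that in the worst case a second sequence is worth more than complete knowledge of the video, while further sequences, up to $N^{1/9}$ of them, gain only a constant factor. \emph{Third}, we show that these guarantees fail for general structures. Two references per frame and two possible capacities already force a linear loss on any single sequence.

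Section~\ref{SR} reviews earlier work, and Section~\ref{SM} states the problem. Section~\ref{SP} develops the properties of pre-order walks that underlie the upper bounds. Sections~\ref{SO} and~\ref{ST} treat one and several stored sequences, and Section~\ref{SB} treats non-sequential structures. Section~\ref{SC} concludes. The proofs are in the appendices.

\section{Related Work}\label{SR}

The relevant literature concerns either scheduling with dependencies or solutions that are fixed before the input is fully known.

\subsection{Scheduling with Dependencies}

For dependent video frames, Chou and Miao \cite{CM} study rate-distortion optimized transmission, and Kozen, Minsky and Smith \cite{KMS} compute send orders that minimize the longest gap of unplayable frames. The closest work is \cite{ML}, from which we take the model, the use of pre-order walks and the dynamic program for dropping frames.

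Since late frames may still be sent, the problem is the reward form of $1|\mathrm{prec}|\sum w_jU_j$. Without dependencies, the deadline order is a universal sequence \cite{LM}. With arbitrary deadlines, the problem is strongly NP-hard even for chains \cite{LRK}, for which the weight of the late jobs can be approximated within a logarithmic factor \cite{EH}. The last two results concern computation when the order is free. Our lower bounds concern a fixed order and need no complexity assumption.

\subsection{Universal Solutions and Routing}

The step from an exact to an approximate universal sequence parallels the step from master tours \cite{DRW} to universal tours \cite{PB} for the traveling salesman. Constant-factor universal solutions are known for weighted completion time on an unreliable machine \cite{EL} and for a knapsack of unknown capacity \cite{DK}. Neither problem has individual deadlines.

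Several of our tools come from routing. Measuring a route by its excess over a direct path is due to Blum et al.\ \cite{BC}, and it underlies the $O(\log n)$-approximation for deadline TSP in \cite{BB}. Friggstad and Swamy \cite{FS} cut a route whenever its accumulated regret passes a threshold, and they concatenate routes from well-separated scales. We adapt both ideas. Pairing a depth-first search with its reverse is a standard device in search games; see, e.g., \cite{ADL}.

\section{Prediction Structure and Problem Statement}\label{SM}

\subsection{Hierarchical Prediction Structure}

The frames are numbered $1,\ldots,N$ in display order, and the HPS is a directed acyclic graph on them. An I-frame has no reference, a P-frame references one earlier frame, and a B-frame references one earlier and one later frame. Let $D(a)$ consist of frame $a$ and its ancestors. For a set $A$, write $D(A)=\bigcup_{a\in A}D(a)$ and $A_{\le a}=\{b\in A:b\le a\}$.

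\begin{definition}
An HPS is \emph{sequential} if there is a rooted forest on the frames in which each $D(a)$ is the path from a root to $a$.
\end{definition}

This covers all structures called sequential in \cite{ML}, and in particular all structures with only I- and P-frames.

A \emph{video} consists of an HPS, sizes $S_a\ge0$, qualities $q_a\ge0$ and an initial delay $\delta\ge0$. I-frames have positive size. Time is measured in frame periods, so frame $a$ has deadline $d_a=\delta+a$. At capacity $C$, sending a set $X$ takes time $p(X)=\sum_{a\in X}S_a/C$. We also write $q(X)=\sum_{a\in X}q_a$. Logarithms are to base $2$ unless indicated.

\subsection{Quality under a Stored Sequence}

Frames are sent one by one from time $0$. Frame $a$ is \emph{successful} if all of $D(a)$ has arrived by time $d_a$. Unsuccessful frames may be sent for the sake of their descendants. A set is \emph{feasible} if some schedule makes all its frames successful, and $z^*$ is the largest quality of a feasible set. As in Lawler's rule \cite{La}, $A$ is feasible if and only if
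\begin{equation}\label{feas}
p(D(A_{\le a}))\le d_a\qquad\text{for all }a\in A.
\end{equation}
Necessity is immediate. For sufficiency, send the missing part of $D(a)$ for each $a\in A$ in display order.

\begin{definition}
A \emph{stored sequence} $\sigma$ is an ordering of all frames in which ancestors precede descendants. A set is \emph{$\sigma$-feasible} if some subsequence of $\sigma$ makes all its frames successful. The largest quality of such a set is $z_\sigma$.
\end{definition}

Thus $A$ is $\sigma$-feasible if and only if
\[
p(\{u\in D(A):u\le_\sigma a\})\le d_a\qquad\text{for all }a\in A.
\]
Both kinds of feasibility pass to subsets. The \emph{loss} of stored sequences $\sigma_1,\ldots,\sigma_s$ is $z^*/\max_i z_{\sigma_i}$, taken to be $1$ if $z^*=0$. It is at most $N$, because a single feasible frame is always $\sigma$-feasible.

\textbf{Sufficiency of Ancestor-First Orders.}
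Arbitrary permutations would not help. Given one, sort the frames $a$ by the position of the last member of $D(a)$, putting ancestors first in case of ties. A frame that now precedes $a$ was originally no later than that member, so no frame becomes decodable later.

\textbf{Frames of Size Zero.}
Our constructions use such frames only for convenience. Raising the finitely many capacities involved slightly, and then giving these frames a small enough positive size, changes none of the inequalities $p(X)\le d_a$.

\section{Properties of Pre-Order Walks}\label{SP}

In this section the HPS is sequential. We first show how to cut a set of frames into $\sigma$-feasible pieces, and then decompose a feasible set into parts that can be cut efficiently.

\subsection{Walks and Spines}

Join the roots to a virtual root of size zero, which belongs to every set $D(\cdot)$, including $D(\emptyset)$. A \emph{walk} is the pre-order traversal given by some ordering of the children of each node. Its \emph{mirror} $\bar\sigma$ reverses all these orderings.

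A \emph{spine} is a path $P=D(b)$. The \emph{branch node} of $a$ is the last node of $D(a)\cap P$, and we put $g(a)=p(D(a)\cap P)$. Frame $a$ \emph{leads} $P$ in $\sigma$ if it precedes every node of $P\setminus D(a)$. The \emph{turn number} $k(\sigma)$ is the largest number of nodes on one spine that have a later sibling in $\sigma$.

\begin{lemma}\label{Lw}
Let $\sigma$ be a walk and $P$ a spine.
\begin{enumerate}
\item[(a)] If $a<_\sigma a'$, then $D(a')\setminus D(a)$ follows $a$ in $\sigma$, and $D(a)\setminus D(a')$ is disjoint from $D(a'')$ for every $a''\ge_\sigma a'$.
\item[(b)] If $a'<_\sigma a$, then $D(a')\setminus D(a)$ follows $a$ in $\bar\sigma$.
\item[(c)] Every frame leads $P$ in $\sigma$ or in $\bar\sigma$. Whether it leads depends only on the order of the children of its branch node.
\item[(d)] If $a$ leads $P$ in $\sigma$ and $g(a')>g(a)$, then $D(a')\setminus D(a)$ follows $a$ in $\sigma$.
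\end{enumerate}
\end{lemma}
\seeapp{Aw}

The \emph{slack} $r(a)=d_a-p(D(a))$ is the time that $a$ can spend waiting for frames it does not need.

\begin{lemma}\label{Lc}
Let $\sigma$ be a walk, and let every frame of $X$ have slack at least $R>0$.
\begin{enumerate}
\item[(a)] If $p(D(X))\le R+\min_{a\in X}d_a$, then $X$ is a union of two $\sigma$-feasible sets.
\item[(b)] If $p(D(X)\setminus P)<\lambda R$ for a spine $P$ and an integer $\lambda\ge1$, then $X$ is a union of $\lambda+k(\sigma)$ $\sigma$-feasible sets. If all frames of $X$ lead $P$, then $\lambda$ sets suffice.
\end{enumerate}
\end{lemma}
\seeapp{Aw}

\subsection{Band Decomposition of a Feasible Set}

Fix a feasible set $A$. Call $a\in A$ \emph{tight} if $r(a)<1/2$ and \emph{loose} if $r(a)\ge N$. For an integer $\lambda\ge2$, put
\[
L=\lceil\log_\lambda 2N\rceil,\qquad R_j=\lambda^j/2 .
\]

\begin{lemma}\label{Lb}
Let $\sigma$ be any walk.
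\begin{enumerate}
\item[(a)] The loose frames are a union of two $\sigma$-feasible sets.
\item[(b)] Let $P^*=D(b)$, where $b$ is the last tight frame in display order. The tight frames have distinct branch nodes on $P^*$. Those that lead $P^*$ form a $\sigma$-feasible set, and at most $k(\sigma)$ do not lead it.
\item[(c)] Independently of $\sigma$, the other frames of $A$ can be divided into \emph{bands} $B_0,\ldots,B_{L-1}$, possibly empty and consecutive in display order, with the following property. For $U_j=B_0\cup\cdots\cup B_j$, there are spines $P_j\subseteq D(U_j)$ such that, for all $a\in B_j$ and $v\in D(U_{j-1})$,
\begin{gather}
r(a)\ge R_j,\qquad p(D(U_j)\setminus P_j)<\lambda R_j,\label{band}\\
d_a\ge p(D(v))+R_j.\label{old}
\end{gather}
\end{enumerate}
\end{lemma}
\seeapp{Aw}

Here $U_j=\emptyset$ for $j<0$, and $P_j$ consists of the virtual root whenever $U_j$ is empty.

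\section{One Stored Sequence for the Sequential Class}\label{SO}

\subsection{Sequence Chosen from the Structure}

Let $\sigma$ visit last, at every node, a child with the most descendants. The subtree of a node with a later sibling then has at most half as many frames as that of its parent, so $k(\sigma)\le\log N$. By Lemmas~\ref{Lc} and~\ref{Lb}, every feasible set is a union of
\begin{equation}\label{count}
3+k(\sigma)+(\lambda+k(\sigma))\lceil\log_\lambda 2N\rceil
\end{equation}
$\sigma$-feasible sets. Taking $\lambda=\lfloor\log N\rfloor$ for $N\ge4$ gives the first half of the following theorem.

\begin{theorem}\label{Th1}
For every sequential HPS, the largest-last walk has loss $O(\log^2N/\log\log N)$ for all sizes, qualities, delays and capacities. Conversely, for all large $N$ there is an HPS of I- and P-frames on which every stored sequence has loss $\Omega(\log^2N/\log\log N)$ for some sizes, with unit qualities, $\delta=0$ and $C=1$.
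\end{theorem}
\seeapp{A1}

\subsection{Sequence Chosen from the Video}

The sizes in Theorem~\ref{Th1} are chosen against the sequence. A server, however, knows its video and lacks only the capacity. In this setting the turn number can be avoided. In a \emph{random walk}, the children of each node are ordered uniformly and independently, so each frame leads its spine with probability at least $1/2$.

\begin{theorem}\label{Th2}
For every video with a sequential HPS and $N\ge2$, with probability at least $1-1/N$ a random walk has loss at most $600\lceil\log 2N\rceil$ at all capacities simultaneously. Conversely, for all large $N$ there is a video of I- and P-frames on which every stored sequence has loss $\Omega(\log N)$ at some capacity.
\end{theorem}
\seeapp{A2}

The lower bound uses one large I-frame. The capacity determines when this frame finishes, and thereby selects one of many scheduling instances laid out along the time axis.

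\section{Two Stored Sequences for the Sequential Class}\label{ST}

\subsection{A Walk and Its Mirror}

Fix any walk $\sigma$, and call a set \emph{good} if it is $\sigma$-feasible or $\bar\sigma$-feasible. Lemmas~\ref{Lw}(c) and~\ref{Lc}(b) cover each band by $2\lambda$ good sets, which gives loss $O(\log N)$. To do better, we must combine frames from different bands.

The first step removes a number of good sets that does not depend on $\lambda$. The frames left over have time to spare and lie near a few points of the spine. For $a\in B_j$, compute $g(a)$ on $P_j$ and call $\lfloor g(a)/(2\lambda R_j)\rfloor$ the \emph{window} of $a$.

\begin{lemma}\label{Lk}
Each band $B_j$ is a union of $14$ good sets and a \emph{core} $B'_j$. The frames of the core occupy fewer than $2\lambda$ windows and satisfy
\begin{equation}\label{margin}
d_a\ge p(P_{j-2}\cup D(a))+R_j .
\end{equation}
\end{lemma}
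\seeapp{Ak}

Next we cut each core into pieces of small diameter. Nonempty sets $X_1,X_2,\ldots$ are \emph{successive cells} if $\max X_i\le_\sigma\min X_{i+1}$ for all $i$, where extrema refer to $\sigma$.

\begin{lemma}\label{Ln}
A core with $q(B'_j)>0$ contains $2\lambda^2$ successive cells $X$, each satisfying $q(X)\ge q(B'_j)/(22\lambda^2)$ and
\begin{equation}\label{narrow}
p(D(X)\setminus D(a))\le R_j/2\qquad\text{for all }a\in X.
\end{equation}
\end{lemma}
\seeapp{Ak}

Cells from bands of equal parity can be sent together if the walk meets them in the order of their bands. An interval form of the Erd\H{o}s--Szekeres theorem \cite{ES} supplies such cells for one of the two walks.

\begin{lemma}\label{Le}
Let $t\ge2$, and let each of $t^2$ disjoint, numbered sets contain $2t$ successive cells. Then there are cells $X_1,\ldots,X_t$, from sets with strictly increasing numbers, such that either $\max X_i<_\sigma\min X_{i+1}$ for all $i$, or $\max X_{i+1}<_\sigma\min X_i$ for all $i$.
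\end{lemma}
\seeapp{Ak}

\begin{theorem}\label{Th3}
For every video with a sequential HPS and every walk $\sigma$, the pair $\sigma,\bar\sigma$ has loss $O(\log N/\log\log N)$ at every capacity. Conversely, for all large $N$ there is a video of I- and P-frames on which every family of at most $N^{1/9}$ stored sequences has loss $\Omega(\log N/\log\log N)$ at some capacity.
\end{theorem}
\seeapp{A3}

\subsection{Computation of the Best Subsequence}

The dynamic program of \cite{ML} finds the best subsequence of any walk, whether or not the forest is isomorphically ordered. Index the frames by position in the walk, let $p_i$ be the transmission time of the $i$th, and let $i^+$ be the first position after its subtree. Then $z_\sigma=f(1,0)$, where
\[
f(i,t)=\max\begin{cases}
q_i\mathbf 1[t+p_i\le d_i]+f(i+1,t+p_i)\\
f(i^+,t)
\end{cases}
\]
and $f$ vanishes beyond the last position or the last deadline. The two cases send the frame or drop its subtree. If all times are whole numbers of timeslots and the last deadline is slot $\widehat T$, the guarantees of Theorems~\ref{Th1}--\ref{Th3} are thus achieved in time $O(N\widehat T)$.

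\section{Beyond the Sequential Class}\label{SB}

\subsection{Quasi-Sequential Structures}

By analogy with the quasi-SIO class of \cite{ML}, call an HPS \emph{quasi-sequential} if it is divided into groups of pictures (GOPs) as follows. Each GOP is an interval of the display order that begins with an I-frame. Its frames reference only one another and the next I-frame. Once the latter references are deleted, each GOP is sequential with its I-frame as the only root.

\begin{corollary}\label{Co}
A quasi-sequential HPS whose GOPs have at most $n\ge4$ frames has one stored sequence with loss $O(\log^2n/\log\log n)$, and two with loss $O(\log n/\log\log n)$. The sequences depend only on the HPS, and the bounds do not depend on $N$.
\end{corollary}
\seeapp{Ac}

\subsection{Unrestricted Bidirectional Prediction}

If B-frames may join unrelated branches, a fixed number of stored sequences can be almost as bad as displaying a single frame.

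\begin{theorem}\label{Th4}
Let $s\ge1$ and $N\ge4(s+1)^2$. There are a video of $N$ I-, P- and B-frames and a set of $s+1$ capacities such that any $s$ stored sequences have loss at least $N/(8(s+1))$ at one of these capacities.
\end{theorem}
\seeapp{A4}

\section{Conclusion and Discussion}\label{SC}

The two conditions that define the SIO class play different roles. Without isomorphic ordering, a stored sequence is still within a polylogarithmic factor of optimal, and the worst-case rate has been determined for one sequence and for several. Without the sequential property as well, the loss can be linear.

The lower bounds use long GOPs with distant references, and they do not predict the loss for standard encoder settings. Those of Theorems~\ref{Th2} and~\ref{Th3} also use qualities of exponentially large range. The loss for a known sequential video with nearly equal qualities remains open.

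\appendices

\section{Proof of Lemmas \ref{Lw}--\ref{Lb}}\label{Aw}

\subsection{Proof of Lemma \ref{Lw}}

Each subtree is an interval of the walk that begins at its root, which gives (a). In (b), a node of $D(a')\setminus D(a)$ precedes $a$ in $\sigma$, so it is neither an ancestor nor a descendant of $a$. The mirror reverses every such pair.

If $P\subseteq D(a)$, then $a$ always leads $P$, and (d) is vacuous. Otherwise, let $c$ be the first node of $P\setminus D(a)$. Then $a$ leads $P$ exactly when it precedes $c$. Either $a$ is the parent of $c$, or it lies in the subtree of a sibling of $c$. This gives (c). If $g(a')>g(a)$, then $c\in D(a')$, so $D(a')\setminus D(a)$ lies in the subtree of $c$. This gives (d).

\subsection{Proof of Lemma \ref{Lc}}

Scan $X$ in the order $\sigma$ and form runs greedily. By Lemma~\ref{Lw}(a), appending $a$ to the current run $Y$ delays no frame of $Y$. Frame $a$ then arrives at time $p(D(a))+p(W)$, where $W=D(Y)\setminus D(a)$. If this exceeds $d_a$, record $W$ and begin a new run with $a$ instead. Every run is $\sigma$-feasible. A recorded set has $p(W)>R$ and is disjoint from $D(a')$ for all $a'\ge_\sigma a$. In particular, the recorded sets are pairwise disjoint.

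(a) If the set $X'$ of frames after the first run is nonempty, then $p(D(X'))<p(D(X))-R\le\min_{a\in X}d_a$. Hence $X'$ is $\sigma$-feasible.

(b) At most $\lambda-1$ recorded sets avoid $P$. Suppose that the set $W$ recorded at $a$ meets $P$, and let $u$ be the first node of $W\cap P$. Since $u$ precedes $a$, frame $a$ does not lead $P$. Moreover, the parent of $u$ lies in $D(Y)\setminus W\subseteq D(a)$, so $a$ lies in the subtree of a later sibling of $u$. Different recorded sets give different nodes $u$. Hence at most $k(\sigma)$ recorded sets meet $P$, and none does if all frames lead $P$. The number of runs is one more than the number of recorded sets.

\subsection{Proof of Lemma \ref{Lb}}

(a) By \eqref{feas}, the set $X$ of loose frames has $p(D(X))\le\max_X d_a<N+\min_Xd_a$. Apply Lemma~\ref{Lc}(a) with $R=N$.

(b) By \eqref{feas}, the set $X$ of tight frames has $p(D(X)\setminus P^*)\le r(b)<1/2$. Hence $d_a-1<g(a)\le d_a$ for $a\in X$, so $g$ increases strictly in display order and the branch nodes are distinct. If $a$ leads $P^*$, then by Lemma~\ref{Lw}(d) the nodes of $D(X)$ up to $a$ lie in $D(X_{\le a})$. By \eqref{feas}, the leading frames are therefore $\sigma$-feasible. If $a$ does not lead $P^*$, then the first node of $P^*\setminus D(a)$ has a later sibling. These nodes are distinct for distinct $a$.

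(c) Let $M$ be the set of remaining frames. For $a\in M$, define
\[
H(a)=\max_{b\in M_{\le a}}p(D(b)),\quad x(a)=p(D(M_{\le a}))-H(a).
\]
Let $a'$ be the next frame of $M$, and let $\epsilon=p(D(a')\setminus D(M_{\le a}))$. The path $D(a')\cap D(M_{\le a})$ lies in one set $D(b)$ with $b\in M_{\le a}$. Thus $H(a')\le H(a)+\epsilon$, and $x(a')\ge x(a)$. By \eqref{feas},
\begin{equation}\label{exc}
d_a\ge H(a)+x(a),
\end{equation}
so $x(a)\le r(a)<N\le R_L$.

Put $B_0=\{a:x(a)<R_1\}$ and $B_j=\{a:R_j\le x(a)<R_{j+1}\}$ for $j\ge1$. Let $P_j=D(b)$, where $b\in U_j$ maximizes $p(D(b))$. The first part of \eqref{band} holds because $r(a)\ge\max\{1/2,x(a)\}$. The second says that $x<R_{j+1}$ at the last frame of $U_j$. For $j\ge1$, \eqref{old} follows from \eqref{exc}. For $j=0$, the node $v$ is the virtual root, and $d_a\ge r(a)\ge R_0$.

\section{Proof of Theorem \ref{Th1}}\label{A1}

The upper bound is \eqref{count}, applied to an optimal set. For the lower bound, put
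\[
k=\Big\lfloor\frac{\log N}{3}\Big\rfloor,\qquad m=\Big\lfloor\frac{\log N}{2\log(k+2)}\Big\rfloor .
\]

\emph{Structure:} The \emph{skeleton} is an I-frame whose children are the roots of $m$ complete binary trees of height $k$. Its $n\le m2^{k+1}$ frames are displayed first, parents before children. For $0\le t<(k+2)^m$, positions $(t+1)n+1,\ldots,(t+2)n$ hold one P-frame $\langle v,t\rangle$ referencing each skeleton frame $v$. This uses $O(N^{5/6}\log N)$ frames. The remaining positions hold children of the I-frame.

\emph{Sizes:} Given $\sigma$, number the trees so that their roots appear in the order $m,\ldots,1$. Let $u_{j,0}$ be the root of tree $j$. For $1\le i\le k$, let $u_{j,i}$ and $w_{j,i}$ be the children of $u_{j,i-1}$, named so that $u_{j,i}<_\sigma w_{j,i}$. Give $u_{j,0},\ldots,u_{j,k}$ the \emph{length} $\ell_j=(k+2)^{j-1}$, and give all other tree nodes length $0$. The size of a tree node is $n$ times its length, and the I-frame has size $n+1$. The $km$ frames
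\[
a_{j,i}=\langle w_{j,i},\,(i+1)\ell_j-1\rangle
\]
have size $0$. All other frames outside the skeleton have size $N+1$.

Only the frames $a_{j,i}$ can be successful. If $a_{j,i}$ is sent after its ancestors, it is successful exactly when the total length sent before it is less than $(i+1)\ell_j$.

\emph{Comparison:} The ancestors of $a_{j,i}$ have total length $i\ell_j$, and trees $1,\ldots,j-1$ have total length $(k+1)\sum_{l<j}\ell_l=\ell_j-1$. Serving the frames $a_{j,i}$ in lexicographic order therefore gives $z^*=km$.

Suppose that a subsequence of $\sigma$ makes both $a_{j,i}$ and a lexicographically later $a_{j',i'}$ successful. It sends $u_{j,i}$ if $j'=j$, and $u_{j',0}$ if $j'>j$. In either case this node precedes $a_{j,i}$, lies outside $D(a_{j,i})$ and has length at least $\ell_j$. Then $a_{j,i}$ is late, a contradiction. Hence $z_\sigma=1$.

\section{Proof of Theorem \ref{Th2}}\label{A2}

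\subsection{Upper Bound}

First fix a capacity with $z^*>0$. Decompose an optimal set by Lemma~\ref{Lb} with $\lambda=2$. We claim that
\begin{equation}\label{one}
\Pr[z^*>300Lz_\sigma]\le N^{-4}.
\end{equation}
Let $\mu$ be the minimum of $z_\sigma$ over all walks. We may assume $\mu<z^*/(300L)$, since otherwise there is nothing to prove.

Call $a\in B_j$ \emph{old} if its branch node on $P_j$ lies in $D(U_{j-1})$, and \emph{new} otherwise. Let $X$ be either the set of old frames of $B_j$, or a set of frames of $B_j$ with a common branch node. Let $v$ be the deepest branch node of a frame of $X$. In both cases \eqref{band} and \eqref{old} give
\[
p(D(X))<p(D(v))+2R_j\le R_j+\min_{a\in X}d_a ,
\]
so $q(X)\le2\mu$ by Lemma~\ref{Lc}(a). In particular, the loose and old frames have total quality at most $(2+2L)\mu<z^*/2$.

Let $W_v$ be the quality of the tight and new frames whose branch node, on $P^*$ or on their own $P_j$, is $v$. The branch node of a new frame of $B_j$ lies in $D(U_j)\setminus D(U_{j-1})$. So $v$ serves new frames of at most one band, and it serves at most one tight frame. Hence $W_v\le3\mu$ and $\sum_vW_v^2\le3\mu z^*<(z^*)^2/(100L)$.

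Let $Y_v\in[0,W_v]$ be the quality of those among these frames that lead their spines, and let $Y=\sum_vY_v$. By Lemma~\ref{Lw}(c), the $Y_v$ are independent and $\mathbb E Y\ge z^*/4$. Hoeffding's inequality \cite{Ho} states that $\Pr[Y\le\mathbb EY-y]\le\exp(-2y^2/\sum_vW_v^2)$ for $y>0$. Thus
\[
\Pr[Y\le z^*/8]\le e^{-3L}\le N^{-4}.
\]
By Lemmas~\ref{Lc}(b) and~\ref{Lb}(b), the frames counted in $Y$ are a union of $2L+1$ $\sigma$-feasible sets. So $z_\sigma\ge Y/(3L)$, and \eqref{one} follows.

Now let $C$ vary. Every positive value of $z^*$ lies in $[q_a,Nq_a]$ for some $a$. These values therefore meet at most $N(\log N+2)\le N^3$ intervals $[2^i,2^{i+1})$. For each such interval, take the least capacity at which $z^*$ lies in it. This exists because each nonempty set is feasible exactly from some positive capacity onward. With probability at least $1-1/N$, the event in \eqref{one} occurs at none of these capacities. Since $z_\sigma$ is nondecreasing in $C$, the loss is then at most $600L$ at every capacity.

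\subsection{Selecting an Instance by the Capacity}

Let $F$ be a forest whose nodes have positive integer sizes, with sum at most an integer $T$. A \emph{list} places a request, consisting of a node and a positive value, at each of some of the times $1,\ldots,T$. Nodes are sent at unit rate. A request is \emph{met} if its node and all ancestors of that node have arrived by its time.

\begin{lemma}\label{Ls}
Consider $E$ lists, each of total value $K\ge1$ and each of which can be met entirely. Suppose that for any $s$ ancestor-first orderings of $F$ there is a list on which no subsequence of any of them meets value more than $\gamma$. Then for every $N\ge3ET^2$ there is a video of $N$ I- and P-frames on which any $s$ stored sequences have loss at least $K/(\gamma+1)$ at some capacity.
\end{lemma}

\begin{IEEEproof}
Put $\delta=0$ and $\Delta=2ET^2$, and number the lists $0,\ldots,E-1$. Frame $1$ is an I-frame of size $\Delta$. The nodes of $F$ follow, parents first, and the roots of $F$ reference frame $1$. All these frames have quality $0$. The request at time $i$ of list $e$ becomes frame $\Delta+eT+i$. It references the requested node, has size $0$, and has quality $(2K)^{-e}$ times the value of the request. All other frames reference frame $1$ and have size and quality $0$.

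Define $C_e$ by $1/C_e=1+(eT-\frac12)/\Delta$. At this capacity, sending frame $1$ and nodes of total size $\ell\le T$ takes time $\Delta+eT+\ell-\frac12+\eta$, where $|\eta|<\frac12$. This is at most the deadline $\Delta+j$ exactly when $eT+\ell\le j$.

Consequently, at capacity $C_e$ the frames of earlier lists cannot be successful, and the frames of list $e$ obey exactly the deadlines of their requests. The later lists have total quality at most $K\sum_{f>e}(2K)^{-f}\le(2K)^{-e}$. Restrict the stored sequences to $F$, and choose $e$ as in the hypothesis. Then $z^*\ge K(2K)^{-e}$, while each stored sequence has $z_\sigma\le(\gamma+1)(2K)^{-e}$.
\end{IEEEproof}

\subsection{Lower Bound}

Let $F$ consist of two complete binary trees with levels $1,\ldots,K$, whose roots are regarded as siblings. A node at level $i$ has size $2^i$, so we may take $T=4^{K+1}$. There is one list for each of the $2^K$ root-to-leaf paths $u_1,\ldots,u_K$. It requests the sibling $w_i$ of $u_i$ at time $3\cdot2^i-4$, with value $1$. The order $w_1,u_1,w_2,u_2,\ldots$ meets all these requests.

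Given an ordering of $F$, choose the path on which each $u_i$ precedes $w_i$. A subsequence that meets a request after the $i$th sends $u_1,\ldots,u_i$, all of which precede $w_i$. So $w_i$ cannot arrive before time $3\cdot2^i-2$, and at most one request is met. Lemma~\ref{Ls} gives loss at least $K/2$ whenever $N\ge48\cdot32^K$.

\section{Proof of Lemmas \ref{Lk}--\ref{Le}}\label{Ak}

\subsection{Proof of Lemma \ref{Lk}}

Write $R=R_j$. By Lemmas~\ref{Lw}(c) and~\ref{Lc}(b), a set $X$ is a union of two good sets if, for some $\rho>0$ and some spine $P$, all its slacks are at least $\rho$ and $p(D(X)\setminus P)<\rho$.

\emph{First Step:} Remove the frames with slack at least $\lambda R$. By \eqref{band}, they form two good sets.

\emph{Second Step:} Remove the set $X$ of remaining frames that violate \eqref{margin}. Let $b$ be its last frame in display order, and put $Q=P_{j-2}\cup D(b)$. Both $Q$ and $D(X)$ lie in $D(A_{\le b})$, and $p(D(A_{\le b}))\le d_b<p(Q)+R$. Hence $p(D(X)\setminus Q)<R$.

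For $a\in X$, the paths $D(a)\cap P_{j-2}$ and $D(a)\cap D(b)$ are nested. Assign $a$ to a spine that gives the larger one. The part of $D(a)$ off that spine is then disjoint from $Q$. Each of the two resulting classes forms two good sets, so $X$ forms four.

\emph{Third Step:} By \eqref{band}, each remaining frame satisfies
\begin{equation}\label{near}
g(a)+R\le d_a<g(a)+2\lambda R.
\end{equation}
Let $Y_u$ be the set of remaining frames in window $u$, and let $O_u=D(Y_u)\setminus P_j$. A node off the spine determines the branch node of all its descendants, so the sets $O_u$ are disjoint. Fewer than $2\lambda$ windows therefore have $p(O_u)>R/2$. Their frames form the core.

Consider the other windows of one parity, $u_1<u_2<\cdots$, and write $o_i=p(O_{u_i})\le R/2$. By \eqref{near}, all frames of $Y_{u_l}$ are displayed before all frames of $Y_{u_i}$ when $l<i$. So \eqref{feas} gives
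\begin{equation}\label{prefix}
d_a\ge g(a)+\sum_{l<i}o_l\qquad\text{for }a\in Y_{u_i}.
\end{equation}
Let $h$ be the least index with $o_1+\cdots+o_h>R/2$, or the last index if there is none. Divide the windows into the groups $i\le h$ and $i>h$.

Take one group and one of the walks $\sigma,\bar\sigma$. Send, with their ancestors, the frames of the group that lead $P_j$ in this walk. By Lemma~\ref{Lw}(d), such a frame $a\in Y_{u_i}$ waits for no node of $P_j\setminus D(a)$ and for no node of $O_{u_l}$ with $l>i$. In the first group, it arrives by time $g(a)+\sum_{l\le h}o_l\le g(a)+R\le d_a$. In the second group, it arrives by time
\[
g(a)+\sum_{h<l\le i}o_l\le g(a)+\sum_{l<i}o_l\le d_a,
\]
where we used $o_i\le R/2<o_1+\cdots+o_h$ and \eqref{prefix}. Two parities, two groups and two walks give eight good sets. The total is $2+4+8=14$.

\subsection{Proof of Lemma \ref{Ln}}

Write $R=R_j$, and list the core as $a_1,\ldots,a_n$ in the order $\sigma$. A \emph{step} is a pair $a_i,a_{i+1}$, and its length is $p(D(a_i)\mathbin{\triangle}D(a_{i+1}))$.

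For each $y$, the frames with $g\ge y$ form an interval of $\sigma$. Along the list, the window therefore first rises and then falls, so at most $4\lambda$ steps change window. A step inside window $u$ involves only $O_u$ and a fixed stretch of $P_j$ whose transmission time is below $2\lambda R$. Every node contributes to at most two steps, because its subtree is an interval. The steps that do not change window thus have total length at most $2(\lambda R+4\lambda^2R)$.

Put $M=22\lambda^2$ and $w=q(B'_j)$. For $0\le i\le M$, let $n_i\ge1$ be least with $q(\{a_1,\ldots,a_{n_i}\})\ge iw/M$. The sets $X_i=\{a_{n_{i-1}},\ldots,a_{n_i}\}$, $1\le i\le M$, are successive cells of quality at least $w/M$, and no two share a step. At most $4\lambda$ of them contain a change of window. Among the others, at most $4\lambda+16\lambda^2$ have total step length above $R/2$. Since $8\lambda+16\lambda^2\le20\lambda^2$, at least $2\lambda^2$ cells remain. They satisfy \eqref{narrow}, because each node of $D(X)\setminus D(a)$ contributes to a step of $X$.

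\subsection{Proof of Lemma \ref{Le}}

Label each cell with the length of the longest sequence of the first kind that ends in it. Suppose that all labels are below $t$. Then each set has three cells with a common label, and some label occurs in this way for at least $t$ sets.

Take two of these sets, with triples $X^-,X,X^+$ in the lower-numbered one and $Y^-,Y,Y^+$ in the other, each listed in order. Since $X^-$ and $Y^+$ are disjoint and have the same label, $\min Y^+<_\sigma\max X^-$. Hence
\[
\max Y\le_\sigma\min Y^+<_\sigma\max X^-\le_\sigma\min X .
\]
The middle cells thus form a sequence of the second kind.

\section{Proof of Theorem \ref{Th3}}\label{A3}

\subsection{Upper Bound}

Let $\mu=\max\{z_\sigma,z_{\bar\sigma}\}$, and decompose an optimal set by Lemma~\ref{Lb}. Suppose that $\lambda^4$ bands with indices of equal parity have cores of quality above $22\mu$. Lemmas~\ref{Ln} and~\ref{Le}, with $t=\lambda^2$, give cells $X_1,\ldots,X_t$ whose union $X$ has $q(X)>\mu$.

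Send $D(X)$ in the order $\sigma$ if the cells form a sequence of the first kind, and in the order $\bar\sigma$ otherwise. Let $a\in X_i\subseteq B'_j$. By Lemma~\ref{Lw}(a) or (b), every node sent up to $a$ lies in $D(X_1\cup\cdots\cup X_i)\subseteq D(U_{j-2})\cup D(X_i)$. By \eqref{band}, \eqref{narrow} and \eqref{margin}, frame $a$ arrives by time
\[
p(P_{j-2}\cup D(a))+R_j/\lambda+R_j/2\le d_a .
\]
So $X$ is good, which contradicts $q(X)>\mu$.

Hence fewer than $2\lambda^4$ bands have cores of quality above $22\mu$. Each of these bands is a union of $2\lambda$ good sets. Every other band has quality at most $36\mu$ by Lemma~\ref{Lk}. The tight and loose frames form four good sets. Therefore
\[
z^*\le\big(4+36\lceil\log_\lambda2N\rceil+4\lambda^5\big)\mu .
\]
Taking $\lambda=\lceil(\log2N)^{1/6}\rceil$ proves the bound.

\subsection{Lower Bound}

Let $K$ be the largest integer with $48K^{8K}\le N$. Then $K=\Theta(\log N/\log\log N)$ and $K^K=N^{1/8-o(1)}$. Choose a prime $n$ with $K^{2K}<n\le2K^{2K}$. Let $F$ consist of $n$ isolated nodes of size $1$, identified with the residues modulo $n$. For $K<l\le2K$, let $J_l$ be the set of integers in $(K^{l-1},K^l]$.

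There is one list for each pair of residues $(\alpha,\beta)$ with $\alpha\ne0$. At each time $i\in J_l$, it requests node $\alpha i+\beta$ with value $1/|J_l|$. Its requested nodes are distinct, its total value is $K$, and it can be met entirely. With $T=n$ and $E<n^2$, we have $3ET^2\le N$.

Cut each of $s\le N^{1/9}$ given orderings of $F$ into $K$ consecutive parts of at most $2n/K$ nodes. Choose a list uniformly at random. The nodes requested at two different times then form a uniform pair of distinct nodes. So the number of requests from $J_l$ in a given part has mean at most $2|J_l|/K$, and its variance is at most its mean. By Chebyshev's inequality, it exceeds $3|J_l|/K$ with probability at most $2K/|J_l|\le2K^{1-K}$. For large $N$ we have $2sK^{3-K}<1$, so some list has no such excess for any ordering, part or $l$.

Fix this list and a subsequence of one of the orderings. Let $c_l$ be the index of the last part that contains the node of a met request from $J_{K+1}\cup\cdots\cup J_l$. Put $c_l=1$ if there is none, and $c_K=1$.

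Consider the met requests from $J_l$. The nodes of those in parts before $c_{l-1}$ are all sent by time $K^{l-1}$, so these requests have value at most $1/(K-1)\le2/K$. The others lie in parts $c_{l-1},\ldots,c_l$ and have value at most $3(c_l-c_{l-1}+1)/K$. The sum over the $K$ values of $l$ is at most $8$. Lemma~\ref{Ls} now gives loss at least $K/9$.

\section{Proof of Corollary \ref{Co}}\label{Ac}

Let $I_i$ be the I-frame of the $i$th GOP, and let $\mathcal N_i$ be the set of its other frames. Store the video as
\[
I_1,\ I_2,\ \mathcal N_1,\ I_3,\ \mathcal N_2,\ \ldots
\]
with each $\mathcal N_i$ in the order of the largest-last walk of its tree. The second sequence uses the mirrors of these walks.

Split an optimal set into five parts. One consists of its I-frames. The other frames are classified by the parity of their GOP and by whether they depend on the next I-frame. Some part $A$ has quality at least $z^*/5$. The I-frames are stored in display order, so we are done if $A$ is the first part.

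Otherwise, put $A_i=A\cap\mathcal N_i$. As sets of frames, the nonempty $D(A_i)$ are disjoint and appear one after another in both stored sequences. Decrease the deadlines of GOP $i$ by $\sum_{l<i}p(D(A_l))$. If the frames of $A$ depend on the next I-frame, decrease them also by $p(\{I_{i+1}\})$. By \eqref{feas}, $A_i$ is feasible in the tree of its own GOP under these deadlines.

The upper bounds of Theorems~\ref{Th1} and~\ref{Th3} never use the sign of $\delta$. Apply them to each tree, with the qualities outside $A_i$ set to zero, to select a subset of $A_i$. No selected subset needs more time than $A_i$ does, so the subsets that use the same stored sequence can be sent together. With two sequences, keep the one whose subsets have the larger total quality. The additional factor is at most $10$.

\section{Proof of Theorem \ref{Th4}}\label{A4}

Put $m=s+1$ and $n=\lfloor(N-1-m^2)/(2m)\rfloor\ge N/(4m)$. The video has the following frames in display order, where $1\le e\le m$.
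\begin{enumerate}
\item Frame $1$ is an I-frame.
\item There are $m$ chains of P-frames $x_{e,1},\ldots,x_{e,n}$, each starting from frame $1$.
\item The B-frame $a_{e,i}$, $1\le i\le n$, has position $\tau_e+i$, where $\tau_e=1+mn+(e-1)n$. It references $x_{e,i}$ and $y_{e,1}$.
\item The frames $y_{e,1},\ldots,y_{e,m}$ come next. Frame $y_{e,m}$ references frame $1$. For $j<m$, the B-frame $y_{e,j}$ references $y_{e,j+1}$ and the end of the $j$th chain other than chain $e$.
\item Any remaining frames reference frame $1$.
\end{enumerate}
Let $C_e=1/(\tau_e+n)$. Each frame of chain $e$ has size $C_e$, frame $1$ has size $1-n\sum_eC_e>0$, and all other sizes are $0$. Frame $a_{e,i}$ has quality $(2n)^{-e}$, and all other qualities are $0$.

The set $D(a_{e,i})$ contains frame $1$, the first $i$ frames of chain $e$ and all the other chains. Its size is $1-(n-i)C_e$, so at capacity $C_e$ it takes time exactly $\tau_e+i$. Hence $a_{e,1},\ldots,a_{e,n}$ have slack zero and form a feasible set, which gives $z^*\ge n(2n)^{-e}$. The frames $a_{f,i}$ with $f<e$ cannot be successful, because $C_e<C_f$. Those with $f>e$ have total quality at most $(2n)^{-e}$.

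Given $s<m$ stored sequences, choose $e$ such that chain $e$ is the last chain to end in none of them. Suppose that, at capacity $C_e$, a subsequence of one of them makes $a_{e,i}$ and $a_{e,i'}$ successful, with $i<i'$. It sends $x_{e,i+1}$, which must follow $a_{e,i}$ because $a_{e,i}$ has no slack. Then $x_{e,i+1}$ follows all the other chains, contrary to the choice of $e$. Every stored sequence thus has $z_\sigma\le2(2n)^{-e}$, and the loss is at least $n/2\ge N/(8m)$.

\end{document}
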